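# VIX CALENDAR ARBITRAGE GIVEN THE VARIANCE CURVE: EXPLICIT FOR MONTHLY EXPIRIES, UNDECIDABLE FOR WEEKLY EXPIRIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two VIX options that expire less than 30 days apart are partly written on the same variance. We ask which restrictions this places on their smiles, given the prices of log-contracts on the S&P 500 (SPX). When no three 30-day windows overlap, as with monthly expiries, we give a complete answer. A calibrated model exists if and only if certain chains of diagonal spreads on the squared VIX cost no more than the forward variance that they span. Each violation yields an explicit arbitrage, and a one-dimensional recursion checks all the inequalities and builds the model.

Overlaps also invalidate month-by-month tests of joint SPX/VIX arbitrage. With full SPX smiles at both ends of every window, the monthly listing rule requires four consecutive VIX smiles to be examined together, and four suffice. Finally, for a fixed, large number of weekly expiries, we prove that the existence of an exactly calibrated model is algorithmically undecidable. This holds for squared VIX distributions that are finite mixtures of atoms and uniform laws, and it remains true when the SPX smiles are given and flat.

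## 1. Introduction

Calendar arbitrage between SPX smiles is well understood: it is absent exactly when call prices increase with maturity [17]. The VIX is not a traded asset and need not be a martingale, so this rule does not apply to it. Yet its smiles cannot be chosen freely. The squared VIX at date $T$ is the price of the variance over the window $[T,T+30\text{ days}]$. Consecutive monthly windows often share two days, and consecutive weekly windows share twenty-three.

Model-free relations between the SPX and a single VIX expiry were studied by De Marco and Henry-Labordère [5] and by Guyon, Menegaux and Nutz [9]. Guyon [7] characterized joint SPX/VIX arbitrage for one window and built an exactly calibrated model; see also [8, 3]. In [7, Section 8] he glues monthly models together under the assumption that expiries are exactly 30 days apart, and points out that overlaps obstruct this construction. Acharya *et al* [1] prove that monthly and global feasibility are equivalent on the same idealized calendar. They also calibrate overlapping windows numerically on finite grids. Papanicolaou [13] and Zaugg and Grzelak [20] start from given VIX dynamics and solve for the SPX variance, whose nonnegativity is then not guaranteed. To our knowledge, it has not been asked which VIX smiles with overlapping windows can be produced by any model at all.

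In the first part of the article we answer this question when no three windows overlap and the SPX data consist of log-contract prices. Let $C_i(k)$ be the price of a call on the de-annualized squared VIX at $T_i$, and let $w(t)$ be the total variance implied by the log-contract of maturity $t$. Beyond the usual consistency of $w$ with the mean of each squared VIX, the complete list of no-arbitrage conditions is

$$\sum_{i=p}^{q-1}\big(C_i(k_i)-C_{i+1}(k_i+k_{i+1})\big)\le w(T_q)-w(T_p),\qquad p<q,\quad k_p,\dots,k_{q-1}\ge0,\quad k_q=0. \tag{1.1}$$

For two expiries this reads $C_1(k)-C_2(k)\le w(T_2)-w(T_1)$. The longer chains are not redundant. In the second part we construct, for every $n$, a market with flat SPX smiles and $n$ VIX smiles that contains an arbitrage and loses it when any one VIX smile is removed.

In the third part we show that weekly expiries admit no criterion of this kind. Five overlapping windows are enough to store random variables, move amounts between them, and test their distributions. This lets a finite list of vanilla smiles encode an undecidable problem. The markets involved are artificial, and the result concerns exact calibration to full smiles.

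Several tools come from other fields. The threshold strategy of Section 4.1 is of the type used in prophet inequalities [16]. Lemma 5 is a continuous analogue of the least majorized base of a polymatroid [6], and uses an instance of Toland's duality [18]. Section 6 relies on the undecidability theorem of Nasu and Honda [12] in a form due to Rote [15], on the representation of automata by self-similar functions [4], and on the cryptographic device of splitting a bit into random shares [10]. Undecidability has appeared before in marginal problems on infinite lattices [19].

Sections 2 and 3 give the setting and the duality. Section 4 proves the criterion (1.1). Section 5 adds the SPX smiles, Section 6 treats weekly expiries, and Section 7 concludes.

## 2. Setting and notation

Rates, repos and dividends are zero, and $\tau=30$ days. The VIX expiries are $0<T_1<\dots<T_n$. The $i$-th *window* is $I_i:=[T_i,T_i+\tau]$, and $\mathcal T$ is the set of all endpoints of windows. A *period* is an interval between two consecutive dates of $\{0\}\cup\mathcal T$. For $J=[s,t]$ we write

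$$L_J:=-2\ln\frac{S_t}{S_s}.$$

A *model* is a filtered probability space carrying a positive martingale $(S_t)_{t\in\{0\}\cup\mathcal T}$ with given initial value $S_0$ and integrable logarithm. As in [7], the VIX $V_i$ at $T_i$ is defined through the log-contract:

$$X_i:=\tau V_i^2=\mathbb E[L_{I_i}\,|\,\mathcal F_{T_i}]. \tag{2.1}$$

The VIX smile at $T_i$ determines the law $\nu_i$ of $X_i$, and we set $C_i(k):=\int(x-k)_+\,\nu_i(dx)$. For $t\in\mathcal T$, $w(t)$ is the price of $L_{[0,t]}$, and $w([s,t]):=w(t)-w(s)$.

We consider two markets. In the *variance market* $(\nu,w)$, the only SPX options are the log-contracts. In the *joint market* $(\nu,\mu)$, the law $\mu_t$ of $S_t$ is given for each $t\in\mathcal T$, with mean $S_0$ and integrable logarithm, and $w$ is computed from $\mu$. The following conditions are clearly necessary for calibration and are in force throughout.

**Assumption 1.** *The function $w$ is nonnegative and nondecreasing, and each $\nu_i$ is a law on $\mathbb R_{\ge0}$ with mean $w(I_i)$.*

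**Definition 2.** *$\mathcal P(\nu,w)$ is the class of models with $X_i\sim\nu_i$ for all $i$ and $\mathbb E[L_{[0,t]}]=w(t)$ for all $t\in\mathcal T$. $\mathcal P(\nu,\mu)$ is the subclass in which $S_t\sim\mu_t$ for all $t\in\mathcal T$.*

In any model of $\mathcal P(\nu,w)$, the *variance* $y_J:=\mathbb E[L_J|\mathcal F_s]$ of a period $J=[s,t]$ is nonnegative by Jensen's inequality and has mean $w(J)$. Moreover,

$$X_i=\mathbb E\Big[\sum_{J\subset I_i}y_J\,\Big|\,\mathcal F_{T_i}\Big]. \tag{2.2}$$

## 3. Duality

Let $\Omega:=\mathbb R_{>0}^{\mathcal T}\times\mathbb R_{\ge0}^n$ be the space of values of $(S,X)$. A *portfolio* consists of integrable payoffs $u_i(X_i)$, static positions in the available SPX options (integrable vanilla payoffs in the joint market), and a costless trading gain

$$G=\sum_{J=[s,t]}\Delta_J\,(S_t-S_s)+\sum_{i=1}^n\Delta_i\,(L_{I_i}-X_i).$$

The first sum runs over periods. Each delta is a measurable function of the values of $S$ and $X$ known when the trade is entered. We require $\Delta_i$ and $\Delta_J/(1+1/S_s)$ to be bounded. An *arbitrage* is a portfolio with negative price whose payoff is nonnegative on $\Omega$. A calibrated model values every portfolio at its price, and therefore excludes arbitrage.

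In the joint market the converse is standard. We recall the argument, which follows [2, 7].

**Proposition 3.** *The joint market is free of arbitrage if and only if $\mathcal P(\nu,\mu)\ne\emptyset$.*

*Proof.* The set $\Pi$ of laws on $\Omega$ with marginals $\mu_t$ and $\nu_i$ is convex and weakly compact. A gain $G$ with bounded continuous deltas is dominated by a sum of continuous integrable functions of single coordinates, so $P\mapsto\mathbb E^P[G]$ is continuous on $\Pi$. A common zero of all these maps is a calibrated model.

If there is none, then by compactness finitely many of the maps have no common zero. Separating the image of $\Pi$ under these maps from the origin, we obtain a gain with $\mathbb E^P[G]\ge1$ on $\Pi$. By multi-marginal Kantorovich duality [11], $\sup_\Pi\mathbb E^P[-G]$ is the infimum of the prices of sums of vanilla payoffs that dominate $-G$. One such sum has negative price, and adding $G$ to it gives an arbitrage. □

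## 4. Calendar arbitrage for monthly expiries

In this section we assume that no three windows overlap:

$$T_{i+2}\ge T_i+\tau,\qquad 1\le i\le n-2. \tag{4.1}$$

This holds whenever expiries are at least 15 days apart. For $i<n$, let

$$d_i:=w(T_{i+1})-w(T_i),\qquad m_i:=(C_i(0)-d_i)_+,$$

and set $m_0=m_n=0$. Thus $m_i$ is the forward variance of $I_i\cap I_{i+1}$, and (4.1) gives $m_{i-1}\le d_i$. Define functions on $\mathbb R_{\ge0}$ by $c_0:=0$ and

$$c_i(k):=\Big(C_i(k)-d_i+\sup_{l\ge0}\big\{c_{i-1}(l)-C_i(k+l)\big\}\Big)_+,\qquad 1\le i<n. \tag{4.2}$$

**Theorem 4.** *Under (4.1), the following assertions are equivalent:*

(i) *The variance market $(\nu,w)$ is free of arbitrage,*

(ii) *All the inequalities (1.1) hold,*

(iii) *$c_{i-1}\le C_i$ for $2\le i\le n$,*

(iv) $\mathcal P(\nu,w)\neq\emptyset$.

*In that case the SPX can be chosen to be a continuous-time martingale with continuous paths.*

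We already know that (iv) implies (i). We now prove the other implications in turn.

### 4.1. The arbitrage portfolios

The idea is to buy the variance from $T_p$ to $T_q$ and to resell it in 30-day pieces. A piece is sold whenever the VIX is high and the previous piece was not sold.

*Proof of* (i) ⟹ (ii). Fix $p<q$ and strikes as in (1.1). Let $\theta_{p-1}:=0$ and

$$\theta_i:=(1-\theta_{i-1})\mathbf 1_{X_i>k_i},\qquad p\le i<q.$$

Buy $L_{[T_p,T_q]}$ at time 0, and take $\Delta_i=-\theta_i$ for $p\le i<q$ and $\Delta_q=\theta_{q-1}$. The net holding of $L_J$ for a period $J$ is

$$N_J=\mathbf 1_{J\subset[T_p,T_q]}-\sum_{i=p}^{q-1}\theta_i\mathbf 1_{J\subset I_i}+\theta_{q-1}\mathbf 1_{J\subset I_q},$$

which is known at the start of $J$. No two consecutive windows are sold, so by (4.1) the sold windows share no period. Only $I_{q-1}$ can extend beyond $T_q$, and that part of it lies in $I_q$. Hence $N_J\ge0$.

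Take $\Delta_J=2N_J/S_s$ for $J=[s,t]$. Since $L_J+2(S_t/S_s-1)\ge0$, the payoff so far is at least $\sum_{i=p}^{q-1}\theta_iX_i-\theta_{q-1}X_q$. Using $\theta_iX_i=\theta_ik_i+(1-\theta_{i-1})(X_i-k_i)_+$ and $k_q=0$, this quantity equals

$$\sum_{i=p}^{q-1}\Big((X_i-k_i)_++\theta_i\big(k_i-(X_{i+1}-k_{i+1})_+\big)\Big)\ \ge\ \sum_{i=p}^{q-1}\Big((X_i-k_i)_+-(X_{i+1}-k_i-k_{i+1})_+\Big).$$

Now sell the options on the right-hand side. The resulting portfolio has a nonnegative payoff, and its price is the right-hand side of (1.1) minus the left-hand side. □

*Proof of* (ii) ⟺ (iii). Note that $\sup_l\{-C_i(k+l)\}=0$. By induction on (4.2), $c_{q-1}(k_{q-1})$ is therefore the positive part of the supremum of

$$\sum_{i=p}^{q-1}C_i(k_i)-\sum_{i=p}^{q-2}C_{i+1}(k_i+k_{i+1})-\big(w(T_q)-w(T_p)\big)$$

over $p<q$ and $k_p,\dots,k_{q-2}\ge0$. As $C_q\ge0$, the inequality $c_{q-1}\le C_q$ is equivalent to all the inequalities (1.1) that end at $q$. □

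### 4.2. Building a model

At $T_i$ we must split $X_i$ into a part that is shared with the next window and a remainder. The remainder must absorb the dispersion inherited from the previous window, while the shared part should pass on as little dispersion as possible. The next lemma provides one splitting that attains (4.2) at all strikes simultaneously.

**Lemma 5.** *Let $x,\beta:(0,1)\to\mathbb R_{\ge0}$ be nonincreasing and integrable, and set $C(k):=\int_0^1(x-k)_+$ and $c(k):=\int_0^1(\beta-k)_+$. Assume that $c\le C$ on $\mathbb R_{\ge0}$, and let $d\ge c(0)$. Then there exists a measurable $b$ with $0\le b\le x$ and $\int_0^1b=(C(0)-d)_+$ such that, for all $k,l\ge0$,*

$$\int_0^1(x-b-l)_+\ge c(l), \tag{4.3}$$

$$\int_0^1(b-k)_+=\Big(C(k)-d+\sup_{l'\ge0}\{c(l')-C(k+l')\}\Big)_+. \tag{4.4}$$

*Proof.* For any nonincreasing integrable $z\ge0$ we have

$$\int_0^1(z-l)_+=\max_{p\in[0,1]}\Big\{\int_0^pz-pl\Big\},\qquad \int_0^pz=\inf_{l\ge0}\Big\{pl+\int_0^1(z-l)_+\Big\}.$$

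Applying the first identity to $\beta$ and the second to $z$, and exchanging two suprema, we get

$$\max_{p\in[0,1]}\int_0^p(\beta-z)=\sup_{l\ge0}\Big\{c(l)-\int_0^1(z-l)_+\Big\}. \tag{4.5}$$

Define

$$F(p,k):=\int_0^p(x-\beta)+\int_p^1x\wedge k,\qquad \rho(k):=\min_{p\in[0,1]}F(p,k).$$

The function $\rho$ is nondecreasing and 1-Lipschitz. By (4.5) with $z=(x-k)_+$,

$$\rho(k)=C(0)-C(k)-\sup_{l\ge0}\{c(l)-C(k+l)\}. \tag{4.6}$$

In particular $\rho(0)=0$ and $\rho(\infty)=C(0)-c(0)$.

Let $p(k)$ be the largest minimizer of $F(\cdot,k)$. For $k'>k$, the difference $F(p,k')-F(p,k)$ is nonincreasing in $p$, so $p(\cdot)$ is nondecreasing. Set

$$h(u):=\sup\{k\ge0:p(k)<u\}\in[0,\infty],\qquad b_0:=x\wedge h,$$

with $\sup\emptyset=0$. The function $h$ is nondecreasing.

For almost every $k$, $\rho$ is differentiable at $k$, $p(\cdot)$ is continuous at $k$, and $\{x=k\}$ is a null set. At such a point, the nonnegative function $F(p(k),\cdot)-\rho$ vanishes and is differentiable. Hence

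$$\rho'(k)=\mathrm{Leb}\{u>p(k):x(u)>k\}=\mathrm{Leb}\{b_0>k\}.$$

Integrating, we obtain $\int_0^1b_0\wedge k=\rho(k)$ for all $k$.

Fix $t\in(0,1)$ and a finite $k\le h(t)$. On $[t,1)$ we have $b_0\wedge k=x\wedge k$, so the inequality $\rho(k)\le F(t,k)$ reads $\int_0^tb_0\wedge k\le\int_0^t(x-\beta)$. Since $b_0\le h(t)$ on $(0,t]$, letting $k$ increase to $h(t)$ gives

$$\int_0^t(x-b_0)\ge\int_0^t\beta. \tag{4.7}$$

Finally, $(C(0)-d)_+\le\rho(\infty)$, so there is $\kappa\in[0,\infty]$ with $\rho(\kappa)=(C(0)-d)_+$. Let $b:=b_0\wedge\kappa$, which has the required integral. By (4.7),

$$\int_0^1(x-b-l)_+\ge\sup_t\Big\{\int_0^t\beta-tl\Big\}=c(l).$$

Moreover $\int_0^1(b-k)_+=(\rho(\kappa)-\rho(k))_+=(C(0)-d-\rho(k))_+$, which is (4.4) by (4.6). □

*Proof of* (iii) ⟹ (iv). Let $x_i$ be the nonincreasing quantile function of $\nu_i$, and let $b_0=b_n=0$. For $i=1,\dots,n-1$ in turn, apply Lemma 5 with $x=x_i$, $d=d_i$, and $\beta$ the nonincreasing rearrangement of $b_{i-1}$. This produces $b_i$ with mean $m_i$ and call function $c_i$. The hypotheses hold at each step because $c_{i-1}\le C_i$ and $m_{i-1}\le d_i$.

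We use Strassen's theorem [17] in the following form. If $B,Y$ are nonnegative and integrable, and $\mathbb E[(B-l)_+]\le\mathbb E[(Y-l)_+]$ for all $l\ge0$, then their laws admit a coupling with $\mathbb E[Y|B]\ge B$. By (4.3), and by $c_{n-1}\le C_n$ for the last step, we can thus build a Markov chain $U_1,\dots,U_n$ of uniform variables such that $X_i:=x_i(U_i)$ and $B_i:=b_i(U_i)$ satisfy

$$\mathbb E[X_i-B_i\,|\,U_{i-1}]\ge B_{i-1},\qquad 2\le i\le n.$$

Let $A_1:=0$ and, with $0/0:=0$,

$$A_i:=(X_i-B_i)\,\frac{B_{i-1}}{\mathbb E[X_i-B_i\,|\,U_{i-1}]}.$$

Then $0\le A_i\le X_i-B_i$ and $\mathbb E[A_i|U_1,\dots,U_{i-1}]=B_{i-1}$.

Reveal $U_i$ at $T_i$. By (4.1), $I_i$ consists of at most three periods: its overlap with $I_{i-1}$, a part that lies in no other window, and its overlap with $I_{i+1}$. Assign them the variances $A_i$, $X_i-A_i-B_i$ and $A_{i+1}$. These have the means prescribed by $w$. If one of the three periods is absent, its variance has mean zero and so vanishes. A period $J$ outside all windows receives the variance $w(J)$.

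Each variance $y_J$ is known at the start of $J$. Let $S$ have volatility $\sqrt{y_J/|J|}$ on $J$, driven by an independent Brownian motion. Then $S$ is a continuous martingale that reprices the log-contracts, and

$$\mathbb E[L_{I_i}|\mathcal F_{T_i}]=A_i+(X_i-A_i-B_i)+B_i=X_i.$$

This completes the proof of Theorem 4. □

*Remark 6.* The function $c_i$ is the call function of the smallest law, in convex order, that the shared variance can have. Indeed, in any calibrated model let $B_i$ be the price at $T_i$ of the log-contract on $I_i\cap I_{i+1}$, and let $Y_i:=X_i-B_i$. Then $\mathbb E[Y_i]\le d_i$ and $\mathbb E[Y_i|\mathcal F_{T_{i-1}}]\ge B_{i-1}$. Taking expectations in

$$(X_i-k)_+\wedge l\le Y_i-(Y_i-l)_++(B_i-k)_+$$

and using Jensen's inequality gives $\mathbb E[(B_i-k)_+]\ge c_i(k)$ by induction. The model above attains all these bounds at once.

*Remark 7.* If $X_i\ge m_{i-1}+m_i$ almost surely for all $i$, then deterministic overlaps give a model, and (1.1) holds. With two-day overlaps and a flat forward variance curve, this is the case when the VIX stays above 37% of its root mean square. The inequalities therefore matter when overlaps carry much of the variance, or when very low VIX levels are possible.

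## 5. Joint SPX/VIX arbitrage across months

We now prescribe the SPX smiles as well. Let $\mu^w$ denote the *flat smiles*: $\mu^w_t$ is lognormal with mean $S_0$ and log-variance $w(t)$. The next lemma, valid for any calendar, shows that flat smiles are compatible with all sufficiently small fluctuations of the variances, whatever their joint law.

**Lemma 8.** *There is a universal $\delta_0>0$ with the following property. Assume that $w$ equals 1 at the first expiry. Let $(y_J)$ be random variables indexed by the subsequent periods, with $\mathbb E[y_J]=w(J)$. Assume that each $y_J$ is either deterministic or satisfies*

$$w(J)\in[\tfrac12,2],\qquad |y_J-w(J)|\le\frac{\delta_0}{1+\sqrt{\max w}}.$$

*Then there is a model with SPX smiles $\mu^w$ in which $X_i=\sum_{J\subset I_i}y_J$ for all $i$.*

*Proof.* At the first expiry, draw $S$ from its lognormal law and reveal all the $y_J$. We then extend $S$ one period at a time with fresh randomness. If $y_J$ is deterministic, we use a lognormal step.

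Otherwise, let $J=[s,t]$, $m:=w(J)$ and $g:=y_J-m$. By induction $\xi:=\ln S_s$ is Gaussian with variance $v^2=w(s)$. Fix a bounded function $\psi$ supported in $[0,1]$ with

$$\int\psi(z)dz=\int e^z\psi(z)dz=0,\qquad \int z\psi(z)dz=-\tfrac12.$$

Every translate of $\psi$ satisfies the same three identities. Let $K:=\lfloor\xi\rfloor$ and $f_k:=\mathbb E[g\mathbf 1_{K\ge k}]/\mathbb P(K=k)$, and let $\varphi_m$ be the $\mathcal N(-m/2,m)$ density. Given the past, we draw $\ln S_t$ from

$$z\mapsto\varphi_m(z-\xi)+(g-f_K)\,\psi(z-K)+f_K\,\psi(z-K+1). \tag{5.1}$$

This function has integral one, and it gives $\mathbb E[S_t|\mathcal F_s]=S_s$ and $\mathbb E[L_J|\mathcal F_s]=m+g=y_J$. The expected coefficient of $\psi(z-k)$ is

$$\mathbb E[g\mathbf 1_{K=k}]-\mathbb E[g\mathbf 1_{K\ge k}]+\mathbb E[g\mathbf 1_{K\ge k+1}]=0,$$

so $S_t\sim\mu^w_t$.

It remains to check that (5.1) is nonnegative. The standard normal distribution function satisfies $\Phi(a)(1-\Phi(a))\le\frac12e^{-a^2/2}\le2\Phi'(a)$. Thus $\ln\frac{\Phi}{1-\Phi}$ has slope at least $\frac12$, which yields

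$$\Phi(a+1/v)-\Phi(a)\ge\big(1-e^{-1/(2v)}\big)\Phi(a)(1-\Phi(a))\ge\frac{\Phi(a)(1-\Phi(a))}{1+2v}.$$

Since $g$ is centered, $|\mathbb E[g\mathbf 1_{K\ge k}]|\le2\|g\|_\infty\mathbb P(K\ge k)\mathbb P(K<k)$. Therefore $|f_k|\le2(1+2v)\|g\|_\infty$. The sum of the last two terms of (5.1) is then bounded by $8\delta_0\|\psi\|_\infty$, and it vanishes unless $|z-\xi|\le2$. On that set $\varphi_m(z-\xi)$ is bounded below, uniformly in $m\in[\frac12,2]$. A small enough $\delta_0$ therefore works. □

**Proposition 9.** *Let $n\ge2$ and let the expiries be 28 days apart. There is a joint market with flat SPX smiles and strictly increasing $w$ that admits an arbitrage, and that becomes free of arbitrage when any one VIX smile is removed.*

*Proof.* Let $\delta>0$ be small and $\varepsilon:=\delta/(2n)$. Let $w(T_1)=1$, and let $w$ increase by 1 on each of the $n-1$ overlaps and by $\varepsilon$ on each of the other $n$ periods after $T_1$. With $\sigma$ a fair random sign, prescribe the laws of

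$$X_1=1+\varepsilon+\delta\sigma,\qquad X_i=2+\varepsilon\quad(1<i<n),\qquad X_n=1+\varepsilon.$$

Take $p=1$, $q=n$ and $k_1=\dots=k_{n-1}=1$ in (1.1). The left-hand side is $n-2+(\delta-\varepsilon)/2$. It exceeds the right-hand side $n-2+(n-1)\varepsilon$, so there is an arbitrage.

Now remove the $j$-th VIX smile. Give $I_i\cap I_{i+1}$ the variance $1+(-1)^{i-1}\delta\sigma$ if $i<j$, and 1 if $i\ge j$. Give the other periods the variance $\varepsilon$. The window sums have the prescribed laws for all $i\ne j$, and Lemma 8 provides a calibrated model. □

Under the monthly listing rule, $T_i+\tau$ is the third Friday of a month. Ignoring holiday shifts, consecutive expiries are then 28 or 35 days apart. Third Fridays four months apart are separated by at least $120-6>4\times28$ days, so at most three consecutive gaps have 28 days. Three do occur, for instance between the third Fridays of January and April 2011.

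**Corollary 10.** *Assume that all gaps between expiries have 28 or 35 days, with at most three consecutive gaps of 28 days. The joint market is free of arbitrage if and only if this holds for every submarket made of the SPX smiles and at most four consecutive VIX smiles. The number four cannot be lowered.*

*Proof.* Suppose that $t^*:=T_i+\tau<T_{i+1}$. Take two models that fit all the SPX smiles, the first also fitting $\nu_1,\dots,\nu_i$ and the second $\nu_{i+1},\dots,\nu_n$. Run the first until $t^*$, and draw the later values of $(S,X)$ from the second conditionally on $S_{t^*}$. No window extends across $t^*$, so by the tower property the result is a martingale that satisfies (2.1) and fits all the smiles. This is the gluing of [7, Section 8].

Cutting at every 35-day gap leaves blocks of at most four expiries, and Proposition 3 gives the equivalence. The last assertion is Proposition 9 with $n=4$. □

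## 6. Weekly expiries

In this section the expiries are 7 days apart, and it is convenient to number them $T_0,\dots,T_n$. We call a law *elementary* if it is a finite mixture of atoms and uniform laws on intervals, with rational weights, locations and endpoints.

**Theorem 11.** *There exist an integer $n$, a rational-valued curve $w$, and eleven families $\nu^1,\dots,\nu^{11}$ of elementary laws on the weekly calendar, each satisfying Assumption 1, with the following property. For a probability vector $\pi\in\mathbb Q^{11}$, let $\nu^\pi_i:=\sum_a\pi_a\nu^a_i$. Then no algorithm decides, given $\pi$, whether $\mathcal P(\nu^\pi,w)\neq\emptyset$. Nor does any algorithm decide whether the joint market $(\nu^\pi,\mu^w)$ is free of arbitrage.*

For elementary laws the functions $C_i$ are piecewise quadratic. Under (4.1) and with rational $w$, the criterion (1.1) is thus decidable by Tarski's quantifier elimination. Theorem 11 rules out, for weekly expiries, any criterion made of finitely many rational polynomial inequalities in call prices and strikes, quantified over finitely many strikes.

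We reduce from the following result, in which $\pi$ is a row vector.

**Theorem 12** (Rote [15, Theorem 2(b)]). *There are rational stochastic $11\times11$ matrices $M_1,\dots,M_{53}$ such that no algorithm decides, given a rational probability vector $\pi$, whether the first coordinate of $\pi M_{i_1}\cdots M_{i_m}$ is at most $\frac14$ for every word $i_1\dots i_m$.*

We call such a $\pi$ *safe*. We allow the empty word; this is harmless, since nonempty words can be tested through the vectors $\pi M_i$. For the history of the problem, see [14, 15].

### 6.1. Four random variables stored in the variance curve

Let $e_a$ denote the coordinate vectors, and let a bar denote the mean of a law.

**Definition 13.** *A* protocol *consists of indices $a_1,\dots,a_K\in\{1,2,3\}$ and compactly supported laws $\lambda_k^a$ ($0\le k\le K$, $1\le a\le4$) and $\kappa_k$ ($1\le k\le K$) such that*

$$\lambda_k^a=\lambda_{k-1}^a\ \text{ for }a\notin\{a_k,a_k+1\},\qquad \sum_a\bar\lambda_k^a=0,\qquad \bar\lambda_k-\bar\lambda_{k-1}=\bar\kappa_k\,(e_{a_k}-e_{a_k+1}).$$

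*A* run *is a sequence of random vectors $Z_0,\dots,Z_K$ in $\mathbb R^4$ with*

$$Z_k^a\sim\lambda_k^a,\qquad \sum_aZ_k^a=0,\qquad Z_k-Z_{k-1}=D_k\,(e_{a_k}-e_{a_k+1})$$

*for some random variables $D_k$, called transfers. The run is* exact *if $D_k\sim\kappa_k$ for all $k$.*

**Proposition 14.** *To each protocol one can associate a weekly market $(\nu,w)$ satisfying Assumption 1 such that*

$$\text{an exact run exists}\ \Longrightarrow\ \mathcal P(\nu,\mu^w)\ne\emptyset\ \Longrightarrow\ \mathcal P(\nu,w)\ne\emptyset\ \Longrightarrow\ \text{a run exists}.$$

*Proof. Construction.* For $n\ge4$ and $0\le j\le n+4$, there is a period $J_j$ contained in exactly those windows $I_i$ with $j-4\le i\le j$. It is $[T_j,T_{j+1}]$ for $j<4$, $[T_j,T_{j-4}+\tau]$ for $4\le j\le n$, and $[T_{j-5}+\tau,T_{j-4}+\tau]$ for $j>n$. We take $w(T_0)=1$, and after $T_0$ we let $w$ increase only on these periods. With $y_j:=y_{J_j}$ and $\mathbb E_i:=\mathbb E[\,\cdot\,|\mathcal F_{T_i}]$, equation (2.2) becomes

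$$X_i=\mathbb E_i[y_i+y_{i+1}+\dots+y_{i+4}]. \tag{6.1}$$

Group the variances into rows $R_r:=(y_{5r},\dots,y_{5r+4})$, with positions numbered 1 to 5. We first describe the rows that we intend to obtain from an exact run. Fix a small rational $\delta>0$. Stage $k$ starts with the row

$$(1+\delta Z_k^1,\ 1+\delta Z_k^2,\ 1+\delta Z_k^3,\ 1+\delta Z_k^4,\ 0)$$

and continues with two *sweeps*. In a sweep, the zero is exchanged with a neighbor eight times, traveling to position 1 and back, and each exchange produces a new row. We list the stages $0,\dots,K$ in order, and take $n$ to be five times the index of the last row.

Each row sums to 4, and

$$R_{r+1}=R_r+\xi_r\,(e_{a(r)}-e_{a(r)+1})$$

for a deterministic $a(r)\in\{1,\dots,4\}$. Within a sweep $\xi_r=\pm(1+\delta Z_k^{a(r)})$, and between two stages $\xi_r=\delta D_k$. Consequently $y_i+\dots+y_{i+4}$ equals $4+\xi_r$ if $i=5r+a(r)$, and 4 for every other $i$.

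The laws of these sums and the means of the $y_j$ can be read off the protocol, whether or not a run exists. We define $\nu_i$ and $w(J_j)$ to be these laws and means. Assumption 1 follows from the conditions on the means in Definition 13, for $\delta$ small.

We choose $\delta$, in terms of $K$ and a bound on the supports only, so that Lemma 8 applies. This proves the first implication. The second is trivial.

*From a model to a run.* Take any model in $\mathcal P(\nu,w)$. Where the intended row has a zero, the model's variance has mean zero and thus vanishes. Let $\hat R_r:=\mathbb E_{5r}[R_r]$. Its entries are nonnegative and sum to $X_{5r}=4$. By (6.1), for $0\le a\le5$,

$$\mathbb E_{5r}[X_{5r+a}]=4+\sum_{b\le a}\big(\mathbb E_{5r}[\hat R_{r+1}^b]-\hat R_r^b\big).$$

The left-hand side is 4 unless $a=a(r)$. Hence, from row $r$ to row $r+1$, each entry outside positions $a(r),a(r)+1$ makes a martingale step, and so does the sum of those two entries. In particular, each of the four entries other than the zero is a martingale when followed through the sweeps.

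Consider an exchange in stage $k$ in which the zero moves left, from position $a+1$ in row $r$ to position $a$ in row $r+1$. Let $i=5r+a$. Then $y_i=y_{i+4}=0$ and $X_{i-1}=X_{i+1}=4$. With $\Sigma:=y_{i+1}+y_{i+2}+y_{i+3}$, (6.1) gives

$$\mathbb E_{i-1}[y_{i-1}+\Sigma]=4,\qquad X_i=\mathbb E_i[\Sigma],\qquad \mathbb E_{i+1}[\Sigma+y_{i+5}]=4.$$

It follows that

$$\hat R_r^a=\mathbb E_{5r}[4-X_i],\qquad 4-X_i=\mathbb E_i[\hat R_{r+1}^{a+1}].$$

So $4-X_i$ is the value at $T_i$ of the $a$-th martingale. By construction, its law is the image of $\lambda_k^a$ under $z\mapsto1+\delta z$.

This happens once in each of the two sweeps of stage $k$. A bounded martingale with the same law at two dates is constant between them, because its second moment does not increase. Write the row $\hat R_r$ that separates the two sweeps as $(1+\delta\hat Z_k^1,\dots,1+\delta\hat Z_k^4,0)$. Then $\hat Z_k^a\sim\lambda_k^a$ and $\sum_a\hat Z_k^a=0$.

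For $a\notin\{a_k,a_k+1\}$, the pair $(\hat Z_{k-1}^a,\hat Z_k^a)$ is a martingale with equal marginals, so $\hat Z_k^a=\hat Z_{k-1}^a$. Thus $\hat Z$ is a run. □

### 6.2. From automata to equations on intervals

All intervals below are half-open with rational endpoints. For a function $\phi$ and an interval $Q$ in its domain, let $\phi_Q(x):=\phi(\inf Q+|Q|x)$ for $x\in[0,1)$. A *basic equation* has the form

$$\sum_{Q\in\mathcal Q}|Q|\,\phi_Q=\gamma\quad\text{a.e.}, \tag{6.2}$$

where $\mathcal Q$ is a finite family of disjoint intervals and $\gamma$ is a constant. We write $q:=\sum_{Q\in\mathcal Q}|Q|$.

**Lemma 15.** *There is a finite system of basic equations on $[0,1)$, whose intervals do not depend on $\pi$ and whose constants are rational affine functions of $\pi$, such that for every probability vector $\pi$:*

(i) *Each equation satisfies $0\le\gamma\le q$ and $0\le\frac12-\gamma\le1-q$,*

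(ii) *Every solution has integral $\frac12$,*

(iii) *A measurable solution $\phi:[0,1)\to[0,1]$ exists if and only if $\pi$ is safe.*

*Proof.* Let $P_i:=[\frac i{54},\frac{i+1}{54})$. For unknown functions $f^1,\dots,f^{11},g:[0,1)\to[0,1]$, with $f=(f^1,\dots,f^{11})$, consider the equations

$$f_{P_0}=\pi,\qquad f_{P_i}=fM_i\quad(1\le i\le53),\qquad g=4f^1.$$

The first two groups say that $f=\pi M_{i_m}\cdots M_{i_1}$ a.e. on the interval of points whose expansion in base 54 begins with the nonzero digits $i_1,\dots,i_m$ followed by 0. These intervals are disjoint, have positive length, and cover almost all of $[0,1)$. The system is therefore solvable if and only if $\pi$ is safe.

Place the twelve unknowns side by side as one function $\phi$ on $[0,12)$. The equations containing $\pi$ become basic after division by 54. After clearing denominators, each other equation has the form $\sum_jn_j|Q_j|\phi_{Q_j}=0$, with integers $n_j$ and intervals that may overlap.

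Given an interval $Q$, we can append to the domain a new interval $Q'$ of the same length, together with the basic equation $|Q|\phi_Q+|Q'|\phi_{Q'}=|Q|$. We call $Q'$ a complement of $Q$, and a complement of a complement a copy. Appending it does not affect solvability. Replace the $j$-th term by $n_j$ new copies of $Q_j$ if $n_j>0$, and by $|n_j|$ new complements if $n_j<0$. The equation becomes basic, with $\gamma=\sum_{n_j<0}|n_j||Q_j|$. All equations so far satisfy $0\le\gamma\le q$.

Finally, append a complement of the whole domain and rescale to $[0,1)$. The last equation has $q=1$ and $\gamma=\frac12$, which gives (ii). All the others have $q\le\frac12$, which gives (i). □

### 6.3. Proof of Theorem 11

We turn the system of Lemma 15 into a protocol. The difficulty is that every law in the protocol must be written down without knowing $\phi$.

Fix an integer $N$ larger than the number of intervals in any equation, and a rational $\eta>0$ smaller than all their lengths. For an equation with $\mathcal Q=\{Q_1,Q_2,\dots\}$, set

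$$\ell(x):=j,\qquad h(x):=\eta\,\frac{x-\inf Q_j}{|Q_j|}\qquad\text{for }x\in Q_j,$$

and $\ell=h=0$ elsewhere. Note that $h(x)$ and $x-h(x)$ lie in $[0,1)$.

If $U$ is uniform on $[0,1)$ and $B$ is an event with $\mathbb P(B|U)=\phi(U)$, then on $(0,\eta)$

$$\mathbb P(B,\ h(U)\in dz)=\frac1\eta\sum_{Q\in\mathcal Q}|Q|\,\phi_Q(z/\eta)\,dz. \tag{6.3}$$

So (6.2) is a statement about the law of $h(U)$ on $B$.

*The protocol.* Suppose first that $\phi$ solves the system, and take $U,B$ as above. Let $\sigma$ be an independent fair sign. Let $\sigma':=-\sigma$ on $B$ and $\sigma':=\sigma$ off $B$, and put $Y:=2N(\sigma+\sigma')$, so that $B=\{Y=0\}$. Writing $\ell,h$ for $\ell(U),h(U)$, define

$$\begin{aligned}
Z^{(0)}&:=(Y,\ \ 0,\ \ U-2N\sigma,\ \ -U-2N\sigma'),\\
Z^{(1)}&:=(Y,\ \ 2\ell+h,\ \ U-h-2\ell-2N\sigma,\ \ -U-2N\sigma'),\\
Z^{(2)}&:=(Y+h,\ \ 2\ell,\ \ U-h-2\ell-2N\sigma,\ \ -U-2N\sigma').
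\end{aligned}$$

Start from $Z^{(0)}$ and, for each equation in turn, pass through $Z^{(1)},Z^{(2)},Z^{(1)},Z^{(0)}$. Each step transfers $\pm(2\ell+h)$ or $\pm h$ between adjacent coordinates.

Each of $\sigma$ and $\sigma'$ is a fair sign independent of $U$. Also $Y$ equals $0,4N,-4N$ with probabilities $\frac12,\frac14,\frac14$. Hence the laws of all transfers, and of all coordinates except $Y+h$, are elementary and depend neither on $\phi$ nor on $\pi$. By (6.3), the law of $Y+h$ is

$$\gamma\,\mathcal U_0+(\tfrac12-\gamma)\,\delta_0+\frac12\sum_{y=\pm4N}\Big((q-\gamma)\,\mathcal U_y+(\tfrac12-q+\gamma)\,\delta_y\Big), \tag{6.4}$$

where $\mathcal U_y$ is uniform on $[y,y+\eta]$ and $\delta_y$ is the Dirac mass.

By Lemma 15(i), (6.4) is a probability law for every $\pi$, safe or not. It is affine in $\pi$, and its mean is $q\eta/2=\mathbb E[h(U)]$. These laws therefore define a protocol for every $\pi$, and we have just exhibited an exact run when $\pi$ is safe.

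*A run forces $\pi$ to be safe.* Take any run. The third coordinate of its initial vector can be written uniquely as $U-2N\sigma$, with $U$ uniform and $\sigma$ a sign. Let $Y$ be the first coordinate, let $B:=\{Y=0\}$, and define $\phi$ by $\phi(U)=\mathbb P(B|U)$. We follow the four steps attached to one equation, starting from the initial vector.

After the first step, the second and third coordinates can be written uniquely as

$$2\ell'+h'\qquad\text{and}\qquad g'-2\ell''-2N\sigma'',$$

where $(\ell',h')$ has the law of $(\ell(U),h(U))$, $(\ell'',g')$ has the law of $(\ell(U),U-h(U))$, and $\sigma''$ is a sign. Their sum is still $U-2N\sigma$. Since $h'+g'\in[0,2)$, reducing modulo 2 gives $h'+g'=U$. Then $\ell'-\ell''=N(\sigma''-\sigma)$, and so $\ell'=\ell''$.

Conditionally on $\ell'=j\ge1$, $h'$ is uniform on $[0,\eta]$ and $g'$ is uniform on $[\inf Q_j,\sup Q_j-\eta]$. Thus $U\in Q_j$ almost surely on this event. The event has probability $|Q_j|$, so it coincides with $\{U\in Q_j\}$. On it, the conditional standard deviations of $h'$ and $g'$ add up to that of their sum $U$. They are therefore perfectly positively correlated, which forces $h'=h(U)$. On $\{\ell'=0\}$ we also have $h'=0=h(U)$. Hence the second coordinate equals $2\ell(U)+h(U)$.

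The next two steps preserve the sum $Y+2\ell(U)+h(U)$ of the first two coordinates. A number has at most one decomposition as a multiple of $4N$, plus an even integer in $[0,2N)$, plus an element of $[0,1)$. Given the prescribed supports, the first two coordinates must thus become $(Y+h(U),2\ell(U))$ and then $(Y,2\ell(U)+h(U))$. The fourth step sets the second coordinate to zero and so restores the initial vector. The argument therefore applies to every equation, with the same $U$ and $Y$.

It follows that $Y+h(U)$ has the law (6.4). On $(0,\eta)$ this law has density $\gamma/\eta$, so (6.3) shows that $\phi$ satisfies (6.2). By Lemma 15, $\pi$ is safe.

*Conclusion.* Apply Proposition 14 with one $\delta$ for all $\pi$. The length and the means of the protocol do not depend on $\pi$, so neither do $n$ and $w$, and $w$ is rational. Each $\nu_i$ is a Dirac mass or a fixed rational affine image of a law of the protocol. Hence $\nu=\nu^\pi$, where $\nu^a$ is the family obtained for $\pi=e_a$. We have shown that

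$$\pi\text{ is safe}\iff\mathcal P(\nu^\pi,\mu^w)\ne\emptyset\iff\mathcal P(\nu^\pi,w)\ne\emptyset.$$

Theorem 12 and Proposition 3 complete the proof. □

## 7. Conclusion

VIX smiles with overlapping windows obey calendar constraints of their own. Given the SPX variance curve, and provided that no three windows overlap, these constraints are exactly the inequalities (1.1). They can be checked one expiry at a time through $C_i\ge c_{i-1}$, which takes the place of the familiar monotonicity of SPX call prices in maturity.

For sufficiently many weekly expiries, exact calibration is undecidable, even with flat SPX smiles. Our construction uses far more expiries than are listed, and forward variances that vanish on most days. It says nothing against approximate calibration or calibration on finite grids. The criterion allows two windows to overlap, while the undecidability proof uses five. We leave the cases of three and four open.
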